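# Dimension-Free Uncertainty Analysis for Stochastic Simulation under a Gaussian Process Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Metamodel-assisted bootstrapping quantifies input uncertainty by passing bootstrap resamples through a stochastic kriging metamodel and adding a draw of the metamodel's error. An accurate metamodel can require exponentially many runs in the number of input parameters. This paper shows that an accurate interval does not.

We assume that the response surface is a Gaussian process with known covariance and that the simulation noise is normal with known variance. The gap to the interval that unlimited simulation would give is then controlled by the largest eigenvalue of the kriging covariance, and an explicit design of $N$ runs makes this eigenvalue $O(1/N)$. For every bounded continuous covariance and every dimension, the bootstrap distribution of the mean response is recovered in stop-loss distance at the optimal rate $N^{-1/2}$, with one replication per design point.

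For Matérn surfaces of smoothness $\gamma\ne1$ in dimension $d\ge2$, with a regular input density, the integrated squared error has exact order $N^{-1+\min(\gamma,1)/(2\gamma+d)}$. No sequential design improves this rate, and it becomes faster as $d$ grows. We also identify the part of the total variance that simulation can remove, and prove a weaker bound when covariance parameters are estimated.

## 1. Introduction

A simulation whose input distributions are fitted to real-world data has two sources of statistical error: the data are finite, and so is the simulation budget. With an unlimited budget, one could evaluate the mean response exactly at every bootstrap resample of the data and report percentiles. We call the result the *ideal interval*.

Barton, Nelson and Xie (2014) replace the exact evaluations by the predictions of a stochastic kriging (SK) metamodel. This gives a confidence interval (CI) denoted by $\mathrm{CI}_0$. Xie, Nelson and Barton (2020) add a normal draw with the kriging variance to each prediction, which gives $\mathrm{CI}_+$. Their target is the case of many inputs, a complex surface and a tight budget. Their consistency theorem, however, fixes the metamodel and lets the input uncertainty vanish. It does not say how much simulation $\mathrm{CI}_+$ needs in order to approach the ideal interval.

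One might expect the answer to grow exponentially with the dimension, as the cost of learning the surface can. We show that, under the Gaussian process (GP) model on which the method rests, it does not depend on the dimension at all. With known covariance and normal noise of known variance, the results are as follows.

1. The error of $\mathrm{CI}_+$ is controlled by the largest eigenvalue of the kriging covariance. The usual measure of metamodel uncertainty is the trace, which can be far larger (Theorem 1).
2. That eigenvalue can always be made $O(1/N)$. The budget for a given relative accuracy depends on the problem only through the ratio of simulation variance to input variance (Theorem 2 and Corollary 1).
3. For Matérn surfaces of smoothness other than one and regular input densities, we find the exact rate in integrated squared error. As the dimension grows, its exponent tends to $-1$ for $\mathrm{CI}_+$, while the best possible exponent for $\mathrm{CI}_0$ tends to $0$ (Theorems 3–4).

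The explanation is that an interval depends on the distribution of the surface's values and not on where they occur. Simulation resolves the components of the surface that have large variance. The remainder consists of many small independent components. Their joint effect on the distribution is predictable, and the normal draw in $\mathrm{CI}_+$ supplies it.

Section 2 reviews earlier work. Section 3 states the problem, and Section 4 reviews the method. Section 5 contains the results, Section 6 applies them to the Gaussian correlation function, and Section 7 concludes. The proofs are collected in the Appendix.

## 2. Background

Estimating the distribution of a mean response over random inputs is a nested simulation problem. There are three main approaches.

The first uses replication and no metamodel. Equal allocation gives root mean squared error $N^{-1/3}$ under regularity conditions (Gordy and Juneja 2010). Adaptive multilevel sampling gives $N^{-1/2}$ up to logarithms for a chosen threshold or risk level (Giles and Haji-Ali 2019); see arXiv:2612.06986 for recent work on conditional value-at-risk (CVaR). These rates are free of the dimension and need no model for the surface. They do require the number of replications at some inputs to grow with the budget.

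The second approach substitutes a fitted surface for the true one. Liu and Staum (2010) use SK. Rates are available for kernel smoothing (Hong, Juneja and Liu 2017) and kernel ridge regression (Wang, Wang and Zhang 2024). They are near $N^{-1/2}$ when the dimension is small or the smoothness is high, and they deteriorate as the dimension grows. These guarantees concern fixed surfaces, whereas ours average over a GP. In exchange, our square-root rate needs no condition on smoothness or dimension.

The third approach estimates the distribution by its posterior mean, which is what $\mathrm{CI}_+$ does. The estimator appears in Oakley and O'Hagan (2002) for computer experiments and in Shen and Louis (1998) for hierarchical models. Louis (1984) explains why point predictions are underdispersed. Bect, Bachoc and Ginsbourger (2019) prove consistency for related sequential designs. Rates for occupation functionals are known for processes observed without noise along a time axis (Altmeyer 2021). We know of no earlier rate for the noisy problem that holds for all Gaussian covariances, nor of the exact rates in Theorem 4.

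Our proofs borrow several tools:

- the Maurey–Pisier rotation (Pisier 1986) and Gaussian isoperimetry (Borell 1975);
- the Hermite argument behind Gebelein's (1941) inequality;
- Berman's (1969) Fourier treatment of occupation measures;
- the lower barrier of Batson, Spielman and Srivastava (2012), whose method Bartel, Schäfer and Ullrich (2023) use for unweighted subsampling;
- the likelihood affinity argument of Barron and Cover (1991).

## 3. Problem Description

Let $x\in\mathbb R^d$ collect the input parameters, with true value $x_c$. A replication at $x$ returns $Y_j(x)=\mu(x)+\epsilon_j(x)$. We condition on the real-world data and write $\nu$ for the bootstrap distribution of the parameter estimate. Unless stated otherwise, $\nu$ may be any probability measure.

**Assumptions:**

1. The surface $\mu$ is a realization of $M=\beta_0+W$. The constant $\beta_0$ is unknown. The process $W$ is a jointly measurable, centered GP with known, bounded, continuous covariance $K$.
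2. The errors $\epsilon_j(x)$ are independent $\mathrm N(0,\sigma^2)$ variables, with $\sigma^2>0$ known.
3. The data, $W$ and the errors are mutually independent.

Stationarity is not required. Probabilities and expectations refer to $W$ and the simulation errors, and to the design when it is random.

The *ideal distribution* and its quantiles are
$$G(t)=\nu\{x:M(x)\le t\},\qquad q_u=\inf\{t:G(t)\ge u\}.$$
The ideal interval is $[q_{\alpha/2},q_{1-\alpha/2}]$. With $V(x,y)=\mathrm{Var}[M(x)-M(y)]$, the expected variance of $G$ is
$$s^2=\tfrac12\iint V\,d\nu\,d\nu .$$
This is our measure of input variance, and we suppose that $s>0$.

We compare distributions with finite means by the stop-loss distance
$$\mathrm{SL}(G',G)=\sup_t\left|\int(y-t)_+\,d(G'-G)(y)\right|.$$
It bounds the difference of the means. It also bounds the difference of the CVaRs at every level $u$, after division by $1-u$.

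The distance has a direct meaning for intervals. The interval score (Gneiting and Raftery 2007) of $[l,r]$ is
$$r-l+\frac2\alpha\int\big[(l-y)_++(y-r)_+\big]\,dG(y),$$
and the ideal interval minimizes it. Replacing $G$ by $G'$ changes any score by at most $6\,\mathrm{SL}(G',G)/\alpha$. Hence the percentile interval of $G'$ has excess score at most $12\,\mathrm{SL}(G',G)/\alpha$. Integrating the excess score over $\alpha\in(0,1)$ with weight $\alpha/2$ gives our second loss, $\int(G'-G)^2dt$.

## 4. Metamodel-Assisted Bootstrapping Framework

A *fixed design* consists of points $x_1,\dots,x_k$, possibly repeated, that are chosen before any output is seen. Each point receives $n$ replications. The budget is $N=kn$, and each sample mean $\bar Y_i$ has noise variance $v=\sigma^2/n$.

Let $m_p(x)$ be the best linear unbiased predictor of $M(x)$ (Ankenman, Nelson and Staum 2010). Write $e=M-m_p$ for its error, $C(x,y)$ for the covariance of $e$, and $\sigma_p^2(x)=C(x,x)$. The kriging weights sum to one, so $\sigma_p^2\ge v/k>0$.

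Resampling costs no simulation, so we take the number of resamples to be infinite. Then $\mathrm{CI}_0$ and $\mathrm{CI}_+$ are the percentile intervals of
$$G_0(t)=\nu\{m_p\le t\}\qquad\text{and}\qquad G_+(t)=\int\Phi\!\left(\frac{t-m_p(x)}{\sigma_p(x)}\right)\nu(dx).$$
We denote the quantiles of $G_+$ by $q_u^+$.

Regard $C$ as an integral operator on $L^2(\nu)$. Its trace and its largest eigenvalue are
$$\sigma_M^2=\int\sigma_p^2\,d\nu,\qquad \lambda=\sup_{\int g^2d\nu=1}\ \iint g(x)C(x,y)g(y)\,d\nu\, d\nu .$$
The trace is the bootstrap version of the metamodel variance of Xie et al. (2020). Both quantities can be computed before simulating.

## 5. Confidence Interval and Variance Decomposition

### 5.1 Accuracy of the Interval

**Theorem 1.** *Under Assumptions 1–3, every fixed design has the following properties.*

*(a)* $\ \mathrm E\,\mathrm{SL}(G_+,G)\le2\sqrt\lambda$.

*(b) For $h>0$ and $0<\varepsilon<\min(u,1-u)$,*
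$$\Pr\{q_u^+\notin[q_{u-\varepsilon}-h,\ q_{u+\varepsilon}+h]\}\le2\exp\!\left(-\frac{\varepsilon h^2}{8\lambda}\right).$$

*(c) If $\sigma_p\ge\underline\sigma>0$ holds $\nu$-almost everywhere, then*
$$\mathrm E\big[\nu\{x:M(x)\in\mathrm{CI}_+\}-(1-\alpha)\big]^2\le\alpha(1-\alpha)\,\frac{\lambda}{\underline\sigma^2}.$$

The trace appears in none of these bounds. The bound in (c) equals the variance of a proportion estimated from $\underline\sigma^2/\lambda$ exact evaluations of the surface. For a given $\lambda$, it improves as the metamodel becomes less accurate.

### 5.2 Experiment Design

Theorem 1 applies to any fixed design, including a space-filling one, through that design's value of $\lambda$. The following procedure guarantees a small value. Put $\Delta=1/(3v+4s^2)$.

1. Choose $x_1$ with $\int V(x_1,y)\,\nu(dy)\le2s^2$.
2. For $j=1,\dots,k-1$:

   (a) Let $C_j$ be the kriging covariance for $x_1,\dots,x_j$. Form the inflated kernel $\tilde C=\sum_{r\ge0}(j\Delta)^rC_j^{r+1}$, where the powers are iterated kernels with respect to $\nu$.

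   (b) Choose as $x_{j+1}$ any $x$ for which
   $$\frac{\int\tilde C(x,y)^2\,\nu(dy)}{v+\tilde C(x,x)}\ \ge\ \Delta\iint\tilde C^2\,d\nu\,d\nu .$$

The left side is the usual one-step reduction in integrated variance, computed for a kernel whose large eigenvalues have been magnified.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) The procedure is well defined, and its design satisfies*
$$\lambda\le\frac{3\sigma^2}{N}+\frac{4s^2}{k}.$$
*In particular, with one replication per point,*
$$\mathrm E\,\mathrm{SL}(G_+,G)\le2\sqrt{\frac{3\sigma^2+4s^2}{N}}.$$

*(b) If the design points are instead independent draws from $\nu$, then*
$$\mathrm E\,\mathrm{SL}(G_+,G)\le\frac{2\sigma}{\sqrt N}+\frac{8s}{\sqrt k}.$$

*(c) Every estimator $\tilde G$ based on $N$ replications, even sequentially placed ones, satisfies*
$$\sup_{\beta_0}\mathrm E\,\mathrm{SL}(\tilde G,G)\ge\sigma\sqrt{\frac{2}{\pi N}}.$$

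The lower bound is the error of estimating the mean response at one known input by $N$ replications. When $s\le\sigma$, the entire ideal distribution can therefore be estimated in stop-loss distance to within an absolute constant times that error. This holds for every $K$, $\nu$ and $d$.

**Corollary 1.** *Let Assumptions 1–3 hold, and use the procedure above with $n=1$. Let $0<\varepsilon<\alpha/2$, $\eta>0$ and $0<\delta<1$. If*
$$N\ge\frac{8\,(4+3\sigma^2/s^2)}{\varepsilon\eta^2}\,\log\frac4\delta ,$$
*then with probability at least $1-\delta$ both endpoints of $\mathrm{CI}_+$ satisfy*
$$q_{u-\varepsilon}-\eta s\le q_u^+\le q_{u+\varepsilon}+\eta s,\qquad u\in\{\alpha/2,\ 1-\alpha/2\}.\tag{1}$$

This follows by inserting Theorem 2(a) into Theorem 1(b).

The corollary also bears on coverage for a fixed surface. Suppose that the budget condition is met for every data set. By Markov's inequality, every surface $\mu$ outside a set of GP probability at most $\sqrt\delta$ has the following property: (1) fails with probability at most $\sqrt\delta$ over the data and the noise.

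For such a surface, the probability that $\mathrm{CI}_+$ covers $\mu(x_c)$ lies, up to $\sqrt\delta$, between the coverages of the narrowed and widened ideal intervals in (1). Whether the ideal interval has nominal coverage is a separate question about the bootstrap.

### 5.3 The Effect of Dimension

Setting $h=\varepsilon$ in Theorem 1(b) gives accuracy of order $N^{-1/3}$ for the endpoints. This improves when two resamples are unlikely to be close to each other. For constants $b,D>0$, consider the condition
$$\sup_{x\in\operatorname{supp}\nu}\int e^{-\xi^2V(x,y)/2}\,\nu(dy)\le(b|\xi|)^{-D}\quad\text{for all }\xi\ne0.\tag{2}$$
It says that $\nu$ has dimension at least $D$ in the metric $\sqrt V$.

**Theorem 3.** *Under Assumptions 1–3 and Condition (2), every fixed design satisfies*
$$\mathrm E\int(G_+-G)^2dt\le\frac{D}{\pi(D-1)}\,\frac\lambda b\left(\frac{\sigma_M^2}\lambda\right)^{1/D}\quad\text{if }D>1,$$
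$$\mathrm E\sup_t|G_+(t)-G(t)|\le\frac{D}{\pi(D-2)}\,\frac{\sqrt\lambda}b\left(\frac{\sigma_M^2}\lambda\right)^{1/D}\quad\text{if }D>2.$$

The metamodel variance enters only through its $D$th root. The second bound controls $|G(q_u^+)-u|$ at all levels $u$ simultaneously. The first bound is sharp, as the next result shows.

**Theorem 4.** *Let Assumptions 1–3 hold, together with the following.*

4. *$W$ is stationary, with spectral density between two positive multiples of $(1+|\omega|)^{-2\gamma-d}$. Here $\gamma>0$, $\gamma\ne1$ and $d>H:=\min(\gamma,1)$.*
5. *$\nu$ has bounded support and a bounded density that is bounded away from zero on some cube.*

*Then there are positive constants $c$ and $c'$, not depending on $N$, such that the following hold for all large $N$.*

*(a) The design of Section 5.2 with $n=1$ gives*
$$\mathrm E\int(G_+-G)^2dt\le c'N^{-1+H/(2\gamma+d)}.$$

*(b) Every sequential design with $N$ replications and every estimator $\tilde G$ give*
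$$\mathrm E\int(\tilde G-G)^2dt\ge cN^{-1+H/(2\gamma+d)}.$$

*(c) Every fixed design with $N$ replications gives*
$$\mathrm E\int(G_0-G)^2dt\ge cN^{-4\gamma/(2\gamma+d)}.$$

Assumption 4 covers the Matérn covariances. Assumption 5 covers, for example, a normal bootstrap distribution truncated to an ellipsoid. Unlike the constants in Theorems 1–3, those in Theorem 4 may depend on $d$. For $\gamma=3/2$ the rates are:

| $d$ | $\mathrm{CI}_+$ (exact and optimal) | $\mathrm{CI}_0$ (no faster than) |
|---|---|---|
| 5 | $N^{-7/8}$ | $N^{-3/4}$ |
| 13 | $N^{-15/16}$ | $N^{-3/8}$ |
| 97 | $N^{-0.99}$ | $N^{-0.06}$ |

### 5.4 Variance Decomposition

The variance of $G_+$ is $\sigma_T^2=\sigma_I^2+\sigma_M^2$, where $\sigma_I^2$ is the variance of $G_0$. Xie et al. (2020) recommend more simulation when $\sigma_I/\sigma_T$ is small. But simulation can lower $\sigma_M^2$ while raising $\sigma_I^2$ by nearly as much. The removable part of the variance is
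$$\sigma_R^2=\iint C\,d\nu\,d\nu .$$

**Theorem 5.** *Under Assumptions 1–3, consider a fixed design, and let $Z$ be the vector of differences between its sample means. Then*
$$\sigma_T^2=\mathrm E[\text{variance of }G\mid Z]+\sigma_R^2,\qquad 0\le\sigma_R^2\le\lambda .$$
*No set of additional runs fixed in advance lowers $\sigma_T^2$ by more than $\sigma_R^2$ in conditional expectation given $Z$.*

The identity is the one underlying Louis (1984). Combined with Theorem 2(a), it shows that the removable variance is $O(1/N)$ however large $\sigma_M^2$ is. Thus $\sigma_R/\sigma_T$ is the appropriate guide to whether more simulation can be expected to reduce the total variance.

### 5.5 Estimated Parameters

Now suppose that $K=K_{\theta_0}$, where $\theta_0$ is an unknown member of a set $\Theta$. Draw the design points independently from $\nu$. Let $\ell$ be the restricted log-likelihood, which is the log-likelihood of $Z$. Let $\hat\theta\in\Theta$ be any estimator satisfying
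$$\ell(\hat\theta)\ge\ell(\theta_0)-a\tag{3}$$
for a constant $a\ge0$. Restricted maximum likelihood satisfies (3) with $a=0$. Ordinary maximum likelihood satisfies it with $a=\frac12\log\{k(1+\sup_xK(x,x)/v)\}$.

We form the plug-in interval with the design points serving as the bootstrap resamples:
$$\hat G_+(t)=\frac1k\sum_{i=1}^k\Phi\!\left(\frac{t-\hat m_p(x_i)}{\hat\sigma_p(x_i)}\right).$$

**Theorem 6.** *Let Assumptions 1–3 hold, except that $\theta_0$ is unknown, and let (3) hold. Suppose that $J$ members of the family approximate every $K_\theta$ to within $v^2/\{k^2(2v+s^2)\}$, uniformly on the support of $\nu$. Put*
$$\Gamma=64\log J+32a+18,\qquad \varrho=\mathrm E[v/\sigma_p^2(x_1)].$$
*Then*
$$\mathrm E\,\mathrm{SL}(\hat G_+,G)\le\frac{4s}{\sqrt k}+\frac\sigma{\sqrt N}\Big[2+\sqrt\Gamma+\min\big\{(\Gamma k)^{1/4},\ (\Gamma\varrho)^{1/2}\big\}\Big].$$

The parameter need not be identifiable or consistently estimated. For the estimation of the parameter itself, see Qaqish, Banerjee and Li (2026).

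Consider the product Gaussian correlation, with each parameter and each input coordinate confined to a fixed bounded interval. Then $\Gamma=O(d\log(dN))$. With $n=1$, the bound tends to zero as soon as $N/(d\log(dN))\to\infty$. If $\varrho$ stays bounded, meaning that the metamodel remains inaccurate, the rate is $\sqrt{\Gamma/N}$.

## 6. Example

Take $K(x,y)=\tau^2e^{-\theta|x-y|^2}$ and $\nu=\mathrm N(0,I_d)$. This is the isotropic Gaussian correlation with a standardized normal bootstrap distribution.

**Proposition 1.** *Let Assumptions 1–3 hold for this example.*

*(a) Every fixed design with $k$ points has $\mathrm E\,\sigma_I^2\le\tau^2\sqrt k\,(1+8\theta)^{-d/4}$.*

*(b) Use the design of Section 5.2 with $n=1$. Put $r=N/(4+3\sigma^2/s^2)$ and $D=\max\{4,\log(1+r)\}$. If $d\ge D$, then for every $\theta>0$,*
$$\mathrm E\sup_t|G_+(t)-G(t)|\le6\sqrt{D/r}.$$

Fix $\theta$, $\tau$ and $\sigma$, and let $d,N\to\infty$ with $\log N=o(d)$. Then $s^2\to\tau^2$. By (a), $\mathrm{CI}_0$ shrinks to a point. Also $\sigma_I/\sigma_T\to0$ in probability, because $\sigma_M^2\ge s^2-\mathrm E\sigma_I^2$ by Theorem 5. That ratio therefore attributes all the uncertainty to the metamodel.

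Yet by (b), every percentile of $G_+$ has the right level under $G$, up to an error of order $\sqrt{\log N/N}$. By Theorem 5, the variance that further simulation can remove tends to zero.

## 7. Conclusions

Under the GP model, the normal draw in $\mathrm{CI}_+$ removes the curse of dimensionality from metamodel-assisted bootstrapping. The interval can be accurate long before the metamodel is. The quantity to monitor and to design for is the largest eigenvalue of the kriging covariance.

The results have three limitations. They hold on average, or with high probability, over the GP, and are not guarantees for every surface. They assume normal noise with known variance. Finally, Theorem 4 establishes optimality for a loss that averages over confidence levels. We have not determined the best rate for a sequential design aimed at a single level.

## References

Altmeyer, R. (2021). Approximation of occupation time functionals. *Bernoulli*, 27.

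Ankenman, B., Nelson, B. L., and Staum, J. (2010). Stochastic kriging for simulation metamodeling. *Operations Research*, 58.

Barron, A. R., and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37.

Bartel, F., Schäfer, M., and Ullrich, T. (2023). Constructive subsampling of finite frames with applications in optimal function recovery. *Applied and Computational Harmonic Analysis*, 65.

Barton, R. R., Nelson, B. L., and Xie, W. (2014). Quantifying input uncertainty via simulation confidence intervals. *INFORMS Journal on Computing*, 26.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25.

Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Transactions of the AMS*, 137.

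Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1.

*Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation* (2026). arXiv:2612.06986.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *ZAMM*, 21.

Giles, M. B., and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7.

Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA*, 102.

Gordy, M. B., and Juneja, S. (2010). Nested simulation in portfolio risk measurement. *Management Science*, 56.

Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. *Biometrika*, 61.

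Hong, L. J., Juneja, S., and Liu, G. (2017). Kernel smoothing for nested estimation with application to portfolio risk measurement. *Operations Research*, 65.

Liu, M., and Staum, J. (2010). Stochastic kriging for efficient nested simulation of expected shortfall. *Journal of Risk*, 12.

Louis, T. A. (1984). Estimating a population of parameter values using Bayes and empirical Bayes methods. *JASA*, 79.

Oakley, J., and O'Hagan, A. (2002). Bayesian inference for the uncertainty distribution of computer model outputs. *Biometrika*, 89.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206.

Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Shen, W., and Louis, T. A. (1998). Triple-goal estimates in two-stage hierarchical models. *JRSS B*, 60.

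Wang, W., Wang, Y., and Zhang, X. (2024). Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. *Management Science*, 70.

Xie, W., Nelson, B. L., and Barton, R. R. (2020). Statistical uncertainty analysis for stochastic simulation. arXiv:2011.04207.

## Appendix

We begin with the standard results that the proofs use.

- **Gaussian isoperimetry** (Borell 1975). Let $f$ be a Gaussian element of a separable Hilbert space whose covariance operator has norm $\lambda$. If $\Pr\{f\in A\}\ge\frac12$, then $\Pr\{\operatorname{dist}(f,A)\ge r\}\le\frac12e^{-r^2/(2\lambda)}$ for $r>0$.
- **Brownian maximum.** Standard Brownian motion satisfies $\mathrm E\max_{[0,1]}|B|=\sqrt{\pi/2}$.
- **Entropy bound** (Dudley 1967). Suppose that a centered GP has $V(x,y)\le L^2|x-y|^{2H}$. Then it has a continuous version, whose expected oscillation on a cube of side $h$ is at most $c_{d,H}Lh^H$.
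- **Normal mean.** The minimax absolute error for estimating $\beta\in\mathbb R$ from $N$ independent $\mathrm N(\beta,\sigma^2)$ observations is $\sigma\sqrt{2/(\pi N)}$, even among randomized estimators.
- **Restricted likelihood** (Harville 1974). Up to a constant, $\ell(\theta)$ is the log-likelihood maximized over $\beta_0$, plus half the logarithm of the variance under $\theta$ of the generalized least squares estimator of $\beta_0$.

Two observations are used throughout.

**Centering.** For a fixed design, let $Z=(\bar Y_i-\bar Y_1)_{i\ge2}$. Best linear unbiased prediction gives $m_p-\bar Y_1=\mathrm E[M-\bar Y_1\mid Z]$. Hence $e$ is a centered GP that is independent of $Z$.

All our losses are unchanged when the same number is subtracted from $M$ and $m_p$, so we may subtract $\bar Y_1$ from both. Given $Z$, the function $m_p$ is then deterministic, and
$$M=m_p+e,\qquad G_+=\mathrm E[G\mid Z].\tag{4}$$

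**Eigenvalue bound.** For any real or complex random function $f$ with $\mathrm E\int|f|^2d\nu<\infty$, the definition of $\lambda$ gives
$$\iint C(x,y)\,\mathrm E\big[f(x)\overline{f(y)}\big]\,d\nu\,d\nu\le\lambda\,\mathrm E\int|f|^2d\nu .\tag{5}$$

### A.1 Proof of Theorem 1

We condition on $Z$ throughout.

**(a)** Let $e'$ be an independent copy of $e$. Put $e_\phi=e\cos\phi+e'\sin\phi$, and let $\dot e_\phi$ be its derivative in $\phi$. For each $\phi$, the pair $(e_\phi,\dot e_\phi)$ has the same law as $(e,e')$. Also,
$$(m_p+e'-t)_+-(m_p+e-t)_+=\int_0^{\pi/2}1\{m_p+e_\phi>t\}\,\dot e_\phi\,d\phi .$$
By (4) and Jensen's inequality,
$$\mathrm E\,\mathrm{SL}(G_+,G)\le\frac\pi2\,\mathrm E\sup_t\left|\int_{\{M>t\}}e'\,d\nu\right| .$$

Given $M$, the process inside the supremum is centered Gaussian and right-continuous in $t$. On any finite set of thresholds, its covariance matrix is at most $\big(\lambda\,\nu\{M>\max(t,t')\}\big)_{t,t'}$ in the positive semidefinite order. This matrix is the covariance of $\sqrt\lambda\,B(\nu\{M>t\})$.

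Adding an independent centered Gaussian vector cannot decrease an expected norm. The expected supremum is therefore at most $\sqrt{\lambda\pi/2}$. Finally, $(\pi/2)^{3/2}<2$.

**(b)** Put $w=h/2$. Fix $t$, and let $g$ be a median of $G(t)$. The set $A=\{f\in L^2(\nu):\nu\{f\le t\}\le g\}$ contains $M$ with probability at least $\frac12$.

Suppose that $G(t-w)\ge g+z$ with $z>0$, and let $f\in A$. Then $f-M>w$ on a set of measure at least $z$, so $\operatorname{dist}(M,A)^2\ge zw^2$. Isoperimetry, applied here and in the opposite direction, gives
$$\Pr\{G(t-w)\ge g+z\}\le\tfrac12e^{-zw^2/(2\lambda)},\qquad\Pr\{G(t+w)\le g-z\}\le\tfrac12e^{-zw^2/(2\lambda)}.\tag{6}$$
Integrating over $z$ and using (4),
$$G_+(t-w)\le g+\lambda/w^2,\qquad G_+(t+w)\ge g-\lambda/w^2 .\tag{7}$$

We may assume that $z:=\varepsilon-\lambda/w^2$ is positive, since otherwise the claimed bound exceeds one. Note that $G_+(q_u^+)=u$.

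If $q_u^+>q_{u+\varepsilon}+h$, take $t=q_u^+-w$. Then $G(t-w)\ge u+\varepsilon\ge g+z$ by (7). If $q_u^+<q_{u-\varepsilon}-h$, take $t=q_u^++w$. Then $G(t+w)<u-\varepsilon\le g-z$.

By (6), the two events have total probability at most $e^{1/2}e^{-\varepsilon h^2/(8\lambda)}$.

**(c)** Put $\zeta_x=e(x)/\sigma_p(x)$ and $\rho(x,y)=\mathrm E\zeta_x\zeta_y$. Expand in orthonormal Hermite polynomials:
$$1\{M(x)\in\mathrm{CI}_+\}=\sum_{j\ge0}a_j(x)H_j(\zeta_x).$$
Here $\int a_0\,d\nu=1-\alpha$ and $\sum_{j\ge1}a_j^2=a_0(1-a_0)$. Since $\mathrm E[H_i(\zeta_x)H_j(\zeta_y)]=1\{i=j\}\rho(x,y)^j$, the quantity to be bounded is
$$\sum_{j\ge1}\iint a_j(x)a_j(y)\rho(x,y)^j\,d\nu\,d\nu .$$
Applying (5) to $f(x)=a_j(x)H_{j-1}(\zeta_x)/\sigma_p(x)$ bounds the $j$th term by $\lambda\int a_j^2/\sigma_p^2\,d\nu$. The sum is thus at most $\lambda\underline\sigma^{-2}\int a_0(1-a_0)\,d\nu$. By concavity, the last integral is at most $\alpha(1-\alpha)$. ∎

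### A.2 Proof of Theorem 2

**(a)** The point $x_1$ exists because $\iint V\,d\nu\,d\nu=2s^2$. The process $U=M-\bar Y_1$ has covariance $C_1$. Write $C_1(x,y)=\langle\psi_x,\psi_y\rangle$ in a separable Hilbert space, and put $\Sigma=\int\psi_x\otimes\psi_x\,d\nu$. Then
$$\operatorname{tr}\Sigma\le t_*:=2s^2+v,\qquad \Delta=1/(v+2t_*).$$

For $i\ge2$, the difference $\bar Y_i-\bar Y_1$ is $U(x_i)$ plus independent noise of variance $v$. Gaussian conditioning gives
$$C_j(x,y)=\langle\psi_x,A_j^{-1}\psi_y\rangle,\qquad A_j=I+v^{-1}\sum_{i=2}^j\psi_{x_i}\otimes\psi_{x_i}.$$

We show by induction that $Q_j=A_j-(j-1)\Delta\Sigma$ is positive, has a bounded inverse, and satisfies $\operatorname{tr}(\Sigma Q_j^{-1})\le t_*$. This is clear for $j=1$.

Assume it for $j$, and let $t_i$ be the eigenvalues of $Q_j^{-1/2}\Sigma Q_j^{-1/2}$. Then $\Delta t_i\le\frac12$. Hence $Q=Q_j-\Delta\Sigma$ satisfies $Q\succeq Q_j/2$. The series in Step 2(a) therefore converges, to $\tilde C(x,y)=\langle\psi_x,Q^{-1}\psi_y\rangle$.

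The eigenvalues of $Q^{-1/2}\Sigma Q^{-1/2}$ are $t_i'=t_i/(1-\Delta t_i)$. They satisfy $t_i'\le2t_i$ and $t_i'-t_i\le\Delta t_i'^2$. Consequently,
$$\sum t_i'\le2t_*,\qquad \operatorname{tr}(\Sigma Q^{-1})=\sum t_i'\le t_*+\Delta\sum t_i'^2 .\tag{8}$$

By the Sherman–Morrison formula, adding $v^{-1}\psi_x\otimes\psi_x$ to $Q$ lowers $\operatorname{tr}(\Sigma Q^{-1})$ by
$$\frac{\langle\psi_x,Q^{-1}\Sigma Q^{-1}\psi_x\rangle}{v+\langle\psi_x,Q^{-1}\psi_x\rangle}.$$
This is the left side in Step 2(b). Its numerator has $\nu$-average $\sum t_i'^2=\iint\tilde C^2$. Its denominator has $\nu$-average $v+\sum t_i'\le1/\Delta$. Some $x$ therefore meets the criterion. By (8), any such choice gives $\operatorname{tr}(\Sigma Q_{j+1}^{-1})\le t_*$, which completes the induction.

At the end, $\Sigma\preceq t_*Q_k$. Thus
$$A_k\succeq\{(k-1)\Delta+1/t_*\}\Sigma\succeq k\Delta\Sigma ,$$
and $\lambda=\|A_k^{-1/2}\Sigma A_k^{-1/2}\|\le1/(k\Delta)$. The second claim follows from Theorem 1(a).

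**(b)** Let $\nu_k$ be the empirical distribution of the design points. Define $G^k$ and $G_+^k$ as before, with $\nu_k$ in place of $\nu$.

Condition on the design. If $\bar\epsilon$ is the vector of averaged simulation errors, then $(e(x_i))_i=\mathrm E[\bar\epsilon\mid Z]-\bar\epsilon$. This vector has covariance at most $vI$. The largest eigenvalue of $C$ on $L^2(\nu_k)$ is therefore at most $v/k$, and Theorem 1(a) gives
$$\mathrm E\,\mathrm{SL}(G_+^k,G^k)\le2\sigma/\sqrt N .\tag{9}$$

Next condition on $M$, and put $\bar M=\int M\,d\nu$. We have
$$(y-t)_+-(\bar M-t)_+=(y-\bar M)\int_0^11\{y>\bar M+(t-\bar M)/r\}\,dr .$$
It follows that
$$\mathrm{SL}(G^k,G)\le\sup_t\left|\int_{\{M>t\}}(M-\bar M)\,d(\nu_k-\nu)\right|.$$

Symmetrization with random signs costs a factor of two. After the values $M(x_i)$ are sorted, the supremum is a maximum of partial sums, and Doob's $L^2$ inequality costs another factor of two. Averaging over $M$ gives
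$$\mathrm E\,\mathrm{SL}(G^k,G)\le4s/\sqrt k .\tag{10}$$
By (4) and Jensen's inequality, $\mathrm E\,\mathrm{SL}(G_+,G_+^k)$ obeys the same bound. The triangle inequality finishes the proof.

**(c)** Reveal $W$. However the points are chosen, subtracting $W$ from the outputs leaves $N$ independent $\mathrm N(\beta_0,\sigma^2)$ variables. The mean of $\tilde G$, less $\int W\,d\nu$, is a randomized estimator of $\beta_0$ based on them. Its error is at most $\mathrm{SL}(\tilde G,G)$, so the normal mean bound applies. ∎

### A.3 Proof of Theorem 3

Let $\varphi$ and $\varphi_+$ be the characteristic functions of $G$ and $G_+$. The difference $m_p(x)-m_p(y)$ is centered Gaussian and independent of $e$. Hence
$$\mathrm{Var}[m_p(x)-m_p(y)]+\sigma_p^2(x)+\sigma_p^2(y)=V(x,y)+2C(x,y).$$
By (4), $\mathrm E|\varphi-\varphi_+|^2=\mathrm E|\varphi|^2-\mathrm E|\varphi_+|^2$. Therefore
$$\mathrm E|\varphi(\xi)-\varphi_+(\xi)|^2=\iint e^{-\xi^2V/2}\big(1-e^{-\xi^2C}\big)\,d\nu\,d\nu\le\xi^2\iint e^{-\xi^2V/2}\,C\,d\nu\,d\nu .$$

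The last integral is at most $\lambda$, by (5) with $f=e^{i\xi W}$. It is also at most $\sigma_M^2(b|\xi|)^{-D}$, by (2) and the inequality $2C(x,y)\le\sigma_p^2(x)+\sigma_p^2(y)$. With $\xi_0=b^{-1}(\sigma_M^2/\lambda)^{1/D}$, we obtain
$$\xi^{-2}\,\mathrm E|\varphi(\xi)-\varphi_+(\xi)|^2\le\lambda\min\{1,(\xi_0/|\xi|)^D\}.$$

Both distributions have finite means. Plancherel's identity and Fourier inversion give
$$\int(G_+-G)^2dt=\frac1{2\pi}\int\frac{|\varphi-\varphi_+|^2}{\xi^2}\,d\xi,\qquad\sup_t|G_+-G|\le\frac1{2\pi}\int\frac{|\varphi-\varphi_+|}{|\xi|}\,d\xi .$$
Take expectations, using Jensen's inequality in the second case. Then apply
$$\int\min\{1,(\xi_0/|\xi|)^p\}\,d\xi=\frac{2\xi_0p}{p-1}$$
with $p=D$ and $p=D/2$. ∎

### A.4 Proof of Theorem 4

Put $h=N^{-1/(2\gamma+d)}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $N$ or the design.

Let $f_W$ be the spectral density. From $V(x,y)=2\int\{1-\cos\omega^\top(x-y)\}f_W(\omega)\,d\omega$ and $\gamma\ne1$, we have
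$$V(x,y)\asymp|x-y|^{2H}\quad\text{on bounded sets}.\tag{11}$$

**(a)** Equation (11) and the bounded density give Condition (2) with $D=d/H>1$. Theorem 2(a) gives $\lambda\lesssim1/N$.

Let $\Pi$ be the projection in $L^2(\nu)$ onto piecewise polynomials of degree $\lfloor\gamma\rfloor$ on a grid of side $h$. Its rank is $O(h^{-d})$, so
$$\mathrm E\|\Pi e\|^2\lesssim\lambda h^{-d}\lesssim h^{2\gamma}.$$
The operator $I-\Pi$ removes constants. By (4), the spectral representation and Taylor's theorem,
$$\mathrm E\|(I-\Pi)e\|^2\le\mathrm E\|(I-\Pi)W\|^2\lesssim\int\min(1,h|\omega|)^{2\lfloor\gamma\rfloor+2}f_W(\omega)\,d\omega\lesssim h^{2\gamma}.$$
Thus $\sigma_M^2\lesssim h^{2\gamma}$. Theorem 3 bounds the risk by a multiple of $\lambda^{1-1/D}\sigma_M^{2/D}\lesssim N^{-1}h^{-H}$.

**(b)** In the cube of Assumption 5, place $L\asymp h^{-d}$ disjoint cells of side $h$. Fix a smooth, nonnegative, nonzero function supported in the open unit cube. Let $\chi_j$ be its translate and dilate to cell $j$.

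For integer $t\ge0$, disjointness of the supports gives the Sobolev bound
$$\Big\|\sum a_j\chi_j\Big\|_{W^{t,2}}^2\lesssim h^{d-2t}\sum a_j^2 .$$
Hölder's inequality in the Fourier domain extends it to real $t\ge0$.

By Assumption 4, the reproducing kernel norm of $K$ is equivalent to the Sobolev norm of order $\gamma+d/2$. For a small constant $\kappa>0$, the function $\kappa h^\gamma\sum a_j\chi_j$ therefore has squared reproducing kernel norm at most $\sum a_j^2$. By duality, $K-\kappa^2h^{2\gamma}\sum\chi_j\otimes\chi_j$ is positive semidefinite. We may thus write
$$W=W_0+\kappa h^\gamma\sum_j\zeta_j\chi_j ,$$
where the $\zeta_j$ are independent standard normal variables, independent of the GP $W_0$.

Let $\mathcal F$ be generated by $W_0$ and the entire experiment, with $\beta_0$ revealed. The likelihood factors over cells, even for a sequential design. Given $\mathcal F$, the $\zeta_j$ are therefore independent normal variables. If $N_j$ runs fall in cell $j$, then
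$$\mathrm{Var}(\zeta_j\mid\mathcal F)\ge\big(1+N_j\kappa^2h^{2\gamma}\|\chi_j\|_\infty^2/\sigma^2\big)^{-1}.$$
At least half of the cells have $N_j\le2N/L\lesssim h^{-2\gamma}$. Hence
$$\mathrm{Var}(\zeta_j\mid\mathcal F)\gtrsim1\quad\text{for at least }L/2\text{ cells}.\tag{12}$$

Let $\zeta'$ be a conditionally independent copy of $\zeta$, and let $M'$ be the corresponding surface. Unconditionally, $M'$ has the law of $M$. Put
$$R_j(t)=\nu\{x\in\text{cell }j:M(x)\le t\}-\nu\{x\in\text{cell }j:M'(x)\le t\}.$$
Conditional independence across cells gives
$$\mathrm E\int(\tilde G-G)^2dt\ge\mathrm E\int\mathrm{Var}(G(t)\mid\mathcal F)\,dt=\frac12\,\mathrm E\sum_j\int R_j^2\,dt .$$

We have $|\int R_j\,dt|=\kappa h^\gamma|\zeta_j-\zeta_j'|\int\chi_j\,d\nu$. By (12), $\mathrm E\sum_j|\int R_j\,dt|\gtrsim h^\gamma$.

The surfaces $M$ and $M'$ agree on the boundary of each cell. Hence $R_j$ vanishes outside an interval of length $O_j$, the sum of their oscillations on cell $j$. By (11) and the entropy bound, $\mathrm E\sum_jO_j\lesssim h^{H-d}$. The Cauchy–Schwarz inequality now gives
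$$\mathrm E\sum_j\int R_j^2\,dt\ \ge\ \frac{\big(\mathrm E\sum_j|\int R_j\,dt|\big)^2}{\mathrm E\sum_jO_j}\ \gtrsim\ h^{2\gamma+d-H}=N^{-1}h^{-H}.$$

**(c)** Write $\mathrm{Var}_\nu$ for the variance of a function under $\nu$. The predictor $m_p$ is $\mathcal F$-measurable, and $\mathrm{Var}_\nu(\chi_j)\gtrsim h^d$ for small $h$. By (12),
$$\mathrm E\,\mathrm{Var}_\nu(e)\ge\kappa^2h^{2\gamma}\,\mathrm E\sum_j\mathrm{Var}(\zeta_j\mid\mathcal F)\,\mathrm{Var}_\nu(\chi_j)\gtrsim h^{2\gamma}.$$

Let $\varphi_0$ be the characteristic function of $G_0$. Put $V_e(x,y)=\mathrm{Var}[e(x)-e(y)]$ and $\tau^2=K(x,x)$. Since $V\le4\tau^2$,
$$\mathrm E|\varphi_0|^2-\mathrm E|\varphi|^2=\iint e^{-\xi^2V/2}\big(e^{\xi^2V_e/2}-1\big)\,d\nu\,d\nu\ge\xi^2e^{-2\xi^2\tau^2}\,\mathrm E\,\mathrm{Var}_\nu(e).$$
The left side is at most $2(\mathrm E|\varphi_0-\varphi|^2)^{1/2}$. Thus $\mathrm E|\varphi_0-\varphi|^2\gtrsim h^{4\gamma}$ for $1\le\xi\le2$. Plancherel's identity gives the claim. ∎

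### A.5 Proof of Theorem 5

By (4),
$$\mathrm E[\mathrm{Var}_\nu(M)\mid Z]=\mathrm{Var}_\nu(m_p)+\mathrm E\,\mathrm{Var}_\nu(e)=\sigma_I^2+\sigma_M^2-\sigma_R^2 .$$
Taking $g=1$ in the definition of $\lambda$ gives $\sigma_R^2\le\lambda$.

Apply the identity to the enlarged design and condition on $Z$. The new total variance has conditional expectation at least $\mathrm E[\mathrm{Var}_\nu(M)\mid Z]=\sigma_T^2-\sigma_R^2$. ∎

### A.6 Proof of Theorem 6

We first verify the value of $a$ for ordinary maximum likelihood. The variance in Harville's identity is at least $v/k$ for every $\theta$. At $\theta_0$ it is at most $v+\sup_xK(x,x)$. This gives (3).

Now rescale so that $v=1$, and condition on the design. Let the columns of $P$ be an orthonormal basis of the vectors in $\mathbb R^k$ whose entries sum to zero. We may take $Z=P^\top\bar Y$. Under $\theta$, this vector has a centered normal density $p_\theta$ with precision matrix
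$$Q_\theta=(I+P^\top K_\theta P)^{-1}\preceq I,$$
where $K_\theta$ is evaluated at the design points.

At those points, the predictions are $\bar Y-PQ_\theta Z$ and the kriging covariance is $I-PQ_\theta P^\top$. Put
$$T_\theta=|(Q_\theta-Q_{\theta_0})Z|^2+\|Q_\theta-Q_{\theta_0}\|_F^2 .$$
Then
$$\sum_i(\hat m_p-m_p)^2(x_i)+\sum_i(\hat\sigma_p^2-\sigma_p^2)^2(x_i)\le T_{\hat\theta}.\tag{13}$$

**A fixed parameter.** Let $\bar Q=(Q_\theta+Q_{\theta_0})/2$, and define $S$ by $Q_\theta-Q_{\theta_0}=2\bar Q^{1/2}S\bar Q^{1/2}$. Let $u_i\in[0,1)$ be the eigenvalues of $S^2$.

The function $\sqrt{p_\theta p_{\theta_0}}$ equals $\prod(1-u_i)^{1/4}$ times the $\mathrm N(0,\bar Q^{-1})$ density. Under that density, $Z=\bar Q^{-1/2}\zeta$ with $\zeta$ standard normal. Since $\bar Q\preceq I$, we have $T_\theta\le4|S\zeta|^2+4\sum u_i$. Therefore
$$\mathrm E\Big[e^{\{\ell(\theta)-\ell(\theta_0)\}/2+T_\theta/32}\Big]\le\prod_i(1-u_i)^{1/4}(1-u_i/4)^{-1/2}e^{u_i/8}\le1.\tag{14}$$
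The last step holds because each of the last two factors is at most $(1-u_i)^{-1/8}$.

**The estimated parameter.** Let $\theta'$ be one of the $J$ approximating parameters that lies within $\eta=1/\{k^2(2+s^2)\}$ of $\hat\theta$ in the stated sense. The two covariance matrices of $Z$ are at least $I$ and differ by at most $k\eta$ in norm. Their inverses then also differ by at most $k\eta$.

Put $R=k\eta(k+|Z|^2)$. Since $k\eta\le1$, it follows that
$$|\ell(\hat\theta)-\ell(\theta')|\le R/2,\qquad T_{\hat\theta}\le2T_{\theta'}+2R .$$
Averaging also over the design, $\mathrm E|Z|^2=(k-1)(1+s^2)$. Hence $\mathrm ER\le1$.

Sum (14) over the $J$ parameters. Jensen's inequality and (3) give
$$\mathrm ET_{\theta'}/32\le\log J+a/2+1/4 .$$
Thus $\mathrm ET_{\hat\theta}\le\Gamma$.

**Conclusion.** Coupling the normal components of the two mixtures gives
$$\mathrm{SL}(\hat G_+,G_+^k)\le\frac1k\sum_i\big(|\hat m_p-m_p|+|\hat\sigma_p-\sigma_p|\big)(x_i).$$
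Moreover, $|\hat\sigma_p-\sigma_p|$ is at most both $|\hat\sigma_p^2-\sigma_p^2|^{1/2}$ and $|\hat\sigma_p^2-\sigma_p^2|/\sigma_p$. By (13) and Hölder's inequality,
$$\mathrm E\,\mathrm{SL}(\hat G_+,G_+^k)\le(\Gamma/k)^{1/2}+\min\{(\Gamma/k)^{1/4},(\Gamma\varrho/k)^{1/2}\}.$$
Multiply by $\sqrt v$ to restore the scale, and add (9) and (10). ∎

### A.7 Proof of Proposition 1

**(a)** The covariance operator of $m_p-\int m_p\,d\nu$ has trace $\mathrm E\sigma_I^2$ and rank at most $k$. By (4), it is dominated by the covariance operator of $W-\int W\,d\nu$, which is a compression of $K$. Its trace is therefore at most
$$\sqrt k\,\Big(\iint K^2\,d\nu\,d\nu\Big)^{1/2}=\sqrt k\,\tau^2(1+8\theta)^{-d/4}.$$

**(b)** Put $s_0^2=\tau^2\min(1,d\theta)$. Then $s^2=\tau^2\{1-(1+4\theta)^{-d/2}\}\le2s_0^2$.

We have $V(x,y)\ge\tau^2\min(1,\theta|x-y|^2)$. Also, $(1+z/D)^D$ increases in $D$ for $z\ge0$. Hence, for $D\le d$,
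$$\sup_x\int e^{-\xi^2V(x,y)/2}\,\nu(dy)\le e^{-\xi^2\tau^2/2}+(1+\xi^2\tau^2\theta)^{-d/2}\le2\,(1+\xi^2s_0^2/D)^{-D/2}.$$
Thus Condition (2) holds with $b=s/(3\sqrt D)$.

Theorem 2(a) gives $\lambda\le s^2/r$. Theorem 5 gives $\sigma_M^2\le s^2+\lambda$. Since $D\ge4$ and $(1+r)^{1/D}\le\exp(1)$, the second bound of Theorem 3 is at most
$$\frac6\pi\sqrt{\frac Dr}\,(1+r)^{1/D}\le6\sqrt{\frac Dr}.\qquad∎$$
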